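\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\marg}{marg}
\DeclareMathOperator{\avg}{avg}

\title{How Far Apart Must Clusters Be for the \(k\)-Means SDP?\\
Sharp Distribution-Free Thresholds for Stochastic Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Peng--Wei semidefinite program (SDP) finds and certifies an optimal \(k\)-means clustering when the clusters are far enough apart. The required separation is commonly studied for \(k\) clusters drawn from unit balls in \(\R^m\). For general distributions on the balls with covariance at most \(I/m\), Li, Li, Ling, Strohmer and Wei placed it between about \(2+1/m\) and \(2+\sqrt{2k/m}\), and conjectured that \(2+O(1/m)\) suffices. We determine this threshold. It equals \(2+2/m\) for \(k=2\), it is \(2+(2\sqrt2-2)k/m+O(\sqrt k/m)\) for \(k\le m\), and it equals \(2\sqrt{2+2/m}\) for every \(k>m\). The conjecture therefore holds for each fixed \(k\), but no constant works for all \(k\), even for clusters of equal size with a common isotropic distribution. The case \(m=1\) confirms a phase transition at separation \(4\) suspected by Iguchi, Mixon, Peterson and Villar. If the marginals have \(q\)-th moments of order \(m^{-q/2}\), the threshold becomes \(2+\Theta(\min\{1,1/m+k/m^{q/2}\})\). The lower bounds come from a new necessary condition involving points from many clusters at once. The upper bounds come from deterministic dual certificates that require no symmetry of the data.
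\end{abstract}

\section{Introduction}
\label{sec:introduction}

The \(k\)-means problem asks for a partition of points in \(\R^m\) into \(k\) groups that minimizes the total squared distance to the group centroids. It is NP-hard \citep{aloise}, and local methods give no indication of whether their output is optimal. The semidefinite relaxation of \citet{pengwei} does give one: when its solution encodes a partition, that partition is a global minimizer.

A standard test for this relaxation is the \emph{stochastic ball model} \citep{nellore,awasthi}. Each of \(k\) clusters is sampled from a unit ball, and the centers are at distance at least \(\Delta\) from each other. The balls are disjoint once \(\Delta>2\), while for \(\Delta>4\) thresholding pairwise distances already identifies them. Early analyses assumed a common symmetric distribution on the balls. The \emph{generalized} model of \citet{li} allows each ball its own distribution, known only through a bound on its covariance. This leads to the question we study: \emph{What separation guarantees exact recovery, whatever the distributions inside the balls?}

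For clusters of equal size with covariance at most \(I/m\), the bounds of \citet{li} place the answer between
\begin{equation}
\label{eq:known}
1+\sqrt{1+2/m}\approx 2+\frac1m
\qquad\text{and}\qquad
2+\sqrt{\frac{2k}{m}}.
\end{equation}
Their Conjecture~5.1 states that \(\Delta\ge2+O(1/m)\) suffices in the generalized model once the sample is large, so that the number of clusters would play no role. The optimal dependence on \(k\) had already been left open, for symmetric distributions, by \citet{iguchi}.

The difficulty is that \emph{exactness is not decided by pairs of clusters}. The lower bound in \eqref{eq:known} weighs the splitting of one cluster against the margin between two. In high dimension, however, many centers can lie at distance about \(\Delta/\sqrt2\) from a single point. If \(\Delta<2\sqrt2\), each of these balls has a cap that is closer to this point than to its own center, and the covariance bound lets the cap hold about a \(1/m\) fraction of the cluster. Together, the caps form a group of about \(k/m\) times the size of a cluster that would be better served by a center of its own. We show that this obstruction determines the threshold. The paper has four contributions.

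\begin{enumerate}
\item \textbf{A many-cluster obstruction.}
We prove a necessary condition for exactness that limits how much any group of points can gain by forming its own cluster (Proposition~\ref{prop:necessary}).

\item \textbf{Deterministic certificates.}
We give sufficient conditions in terms of cluster radii, covariances and sizes (Theorem~\ref{thm:sufficient}). They improve the upper bound in \eqref{eq:known} whenever that bound is below \(4\). The sharp constant \(2\sqrt2-2\) comes from a clipped, nonlinear certificate.

\item \textbf{The threshold.}
We determine the threshold exactly for \(k=2\) and for all \(k>m\). For the remaining \(k\), we determine its excess over \(2\) up to a factor \(1+O(k^{-1/2})\) (Theorem~\ref{thm:threshold}). The conjecture is thus true if its constant may depend on \(k\), and false otherwise.

\item \textbf{Higher moments.}
We find the order of the threshold under a \(q\)-th moment bound, for every \(q\ge2\) (Theorem~\ref{thm:moments}). The conjectured separation then suffices precisely when \(k=O(m^{q/2-1})\).
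\end{enumerate}

\paragraph{Related work.}
For isotropic balls, \citet{awasthi} proved recovery when \(\Delta>2\sqrt2(1+1/\sqrt m)\). Our upper bound for \(k>m\) is essentially their certificate, evaluated more tightly; what is new in that regime is that the resulting value is optimal. For rotation-invariant balls, \citet{iguchi} obtained \(\Delta>2+k^2/m\) from a certificate with rank-one blocks. They also observed numerically a transition at \(\Delta=4\) for two clusters on the line. The bounds \eqref{eq:known} derive from deterministic proximity conditions in the tradition of \citet{kumar} and \citet{sheffet}. We use the dual framework of \citet{awasthi}, \citet{iguchi} and \citet{li}, and a reflection argument from the last of these.

Linear programming relaxations for ball models are analyzed by \citet{derosa} and \citet{delpia}. For the SDP on Gaussian and sub-Gaussian mixtures, see \citet{fei}, \citet{giraud} and \citet{chenyang}. Those results rely on light tails, which a covariance bound does not provide.

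Our certificates borrow two tools from other areas: an inequality of \citet{blichfeldt} for sphere packings, and the procedure of \citet{altschuler} for rounding a matrix to a transport plan with given marginals. Our necessary condition resembles the exclusion of blocking coalitions in proportionally fair clustering \citep{chenfain}.

\paragraph{Notation.}
We use \(\|\cdot\|\) for the Euclidean and operator norms and \(\ip{\cdot}{\cdot}\) for the standard inner product of vectors or matrices. The relation \(Z\succeq0\) means positive semidefinite, and \(Z\ge0\) is entrywise. The indicator vector of a set \(A\) is \(\one_A\), and \(x_+=\max\{x,0\}\). The letters \(a,b\) index clusters and \(i,j\) index points. Sums over \(a\ne b\) run over ordered pairs.

\section{Background and Problem Formulation}
\label{sec:background}

\paragraph{The relaxation.}
Let \(x_1,\ldots,x_N\in\R^m\), let \(2\le k<N\), and put \(D_{ij}=\|x_i-x_j\|^2\). The Peng--Wei relaxation is the following program over symmetric matrices:
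\begin{equation}
\label{eq:sdp}
\min\ \ip{D}{Z}
\quad\text{subject to}\quad
Z\succeq0,\quad Z\ge0,\quad Z\one=\one,\quad \operatorname{tr}Z=k.
\end{equation}
A partition \(\Gamma_1,\ldots,\Gamma_k\) with sizes \(n_a\) gives the feasible matrix \(Z^\star=\sum_a n_a^{-1}\one_{\Gamma_a}\one_{\Gamma_a}^\top\), whose value is twice the \(k\)-means cost of the partition. The relaxation is \emph{exact} for the partition if \(Z^\star\) is its unique minimizer.

Let \(c_a\) be the centroid of \(\Gamma_a\). For \(i\in\Gamma_a\) and \(b\ne a\), define
\[
\xi_i=x_i-c_a,\qquad
h_{ab}=\|c_b-c_a\|,\qquad
w_{ab}=\frac{c_b-c_a}{h_{ab}},\qquad
s_{ib}=\ip{\xi_i}{w_{ab}}.
\]
Centroids are assumed distinct throughout. Let \(X\) be the matrix with rows \(\xi_i^\top\), and let \(X_a\) consist of its rows in \(\Gamma_a\). We write \(n_{\min}\) and \(n_{\max}\) for the extreme cluster sizes. A vector \(f\in\R^N\) is \emph{centered} if it sums to zero on each cluster. We call the partition a \emph{\((\Delta,\sigma)\)-clustering}, for \(\Delta>2\), if
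\[
\|\xi_i\|\le1,\qquad \|X_a\|^2\le\sigma^2n_a,\qquad h_{ab}\ge\Delta
\qquad\text{for all \(i\) and all \(a\ne b\).}
\]

\paragraph{The Threshold Problem.}
A \emph{ball model} consists of centers \(\mu_1,\ldots,\mu_k\in\R^m\) and mean-zero distributions \(\nu_1,\ldots,\nu_k\) on the closed unit ball, with covariances \(\Sigma_a\). Cluster \(a\) consists of \(n\) independent points \(\mu_a+\zeta\) with \(\zeta\sim\nu_a\). The \emph{separation} of the model is \(\min_{a\ne b}\|\mu_a-\mu_b\|\). The model is \emph{recovered} if \eqref{eq:sdp} is exact for the planted partition with probability tending to one as \(n\to\infty\).

\begin{definition}[Threshold]
\(\Delta^\star(m,k)\) is the infimum of all \(\Delta\ge2\) such that every model of \(k\) balls in \(\R^m\) with separation greater than \(\Delta\) and \(\Sigma_a\preceq I/m\) for all \(a\) is recovered.
\end{definition}

Every distribution on the unit ball that is isotropic, meaning that its covariance is a multiple of \(I\), satisfies \(\Sigma_a\preceq I/m\). \citet{li} also allow larger covariances and unequal sizes. Their own necessary condition shows that \(2+O(1/m)\) cannot hold uniformly over those parameters, so we fix them in the way most favorable to the conjecture.

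\section{Main Results: Certificates, Obstructions, and Thresholds}
\label{sec:results}

We start from the standard dual certificate for \eqref{eq:sdp}, written in terms of its free part. Proofs are collected in the appendices.

\begin{lemma}[cf.\ \citealp{awasthi,iguchi,li}]
\label{lem:certificate}
Let \(t>0\). Let \(K\in\R^{N\times N}\) be symmetric, with zero diagonal blocks and with zero row and column sums in every block \(\Gamma_a\times\Gamma_b\). Suppose that
\begin{align}
h_{ab}^2-t-2h_{ab}(s_{ib}+s_{ja})+K_{ij}&\ge0
&&\text{for all \(a\ne b\), \(i\in\Gamma_a\), \(j\in\Gamma_b\)},
\label{eq:entrywise}\\
2\|X^\top f\|^2+f^\top Kf&<t\,n_{\min}
&&\text{for all centered unit vectors \(f\)}.
\label{eq:spectral}
\end{align}
Then the relaxation is exact.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:duality}.
\end{proof}

\paragraph{The Obstruction.}
For a nonempty set \(A\) of points, taken from any clusters, define
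\[
\gain(A)=\max_{y\in\R^m}\sum_{i\in A}\bigl(\|\xi_i\|^2-\|x_i-y\|^2\bigr),
\qquad
\marg=\min_{a\ne b}\ \min_{i\in\Gamma_a}\bigl(\|x_i-c_b\|^2-\|\xi_i\|^2\bigr).
\]
The first quantity is what \(A\) would save with a center of its own. The second is the smallest cost of reassigning one point to another centroid.

\begin{proposition}
\label{prop:necessary}
Suppose that all clusters have size \(n\ge2\) and that \(Z^\star\) minimizes \eqref{eq:sdp}. Then \(2\|X_a\|^2\le n\marg\) for all \(a\), and
\begin{equation}
\label{eq:coalition}
2\gain(A)\le(n-|A|)_+\,\marg
\qquad\text{for every nonempty set \(A\).}
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:duality}.
\end{proof}

The first inequality is the necessary condition of \citet[Theorem~3.3]{li}. Inequality \eqref{eq:coalition} is the new one. It implies, for example, that no set as large as a cluster can have positive gain.

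\paragraph{Sufficient Conditions.}
The next theorem is deterministic and permits unequal sizes.

\begin{theorem}
\label{thm:sufficient}
The relaxation is exact for a \((\Delta,\sigma)\)-clustering under any one of the following conditions:
\begin{enumerate}
\item[(a)] \(\Delta>2+\sigma^2N/n_{\min}\);
\item[(b)] \(\Delta^2>8+8\sigma^2n_{\max}/n_{\min}\);
\item[(c)] \((k-1)\sigma^2\le1\) and
\(\Delta>2+\sigma^2\bigl[(2\sqrt2-2)N+4\sqrt{Nn_{\max}}\,\bigr]/n_{\min}\).
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sufficient}.
\end{proof}

For comparison, the condition of \citet{li} in this setting is \(\Delta>2+(2\sigma^2N/n_{\min})^{1/2}\). The certificates for (a) and (b) are bilinear in \(\xi_i\) and \(\xi_j\). For (c), we add to the certificate of (a) a negative correlation between the components orthogonal to \(w_{ab}\). This helps in \eqref{eq:spectral}, but it can violate \eqref{eq:entrywise} at points that directly face a neighboring cluster, so we clip it there. A packing inequality shows that the total clipping at any one point, summed over all other clusters, is bounded independently of \(k\).

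\paragraph{The Threshold.}
The obstruction and the certificates meet in our main result.

\begin{theorem}
\label{thm:threshold}
Let \(m\ge1\) and \(k\ge2\). If \(k>m\), then
\begin{equation}
\label{eq:many}
\Delta^\star(m,k)=2\sqrt{2+2/m}.
\end{equation}
If \(k\le m\), then
\begin{equation}
\label{eq:few}
2\Bigl(\sqrt{2k(k-1)}-k+1\Bigr)
\;\le\; m\bigl(\Delta^\star(m,k)-2\bigr)\;\le\;
\min\Bigl\{k,\ (2\sqrt2-2)k+4\sqrt k\Bigr\}.
\end{equation}
At every separation between \(2\) and the stated lower bound, there is a model with \(\Sigma_a=I/m\) for all \(a\) in which \(Z^\star\) is not a minimizer, with probability tending to one. For \(k>m\), all clusters of this model share one distribution, uniform on the vertices of a regular simplex.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:threshold}.
\end{proof}

Both sides of \eqref{eq:few} equal \(2\) when \(k=2\). The left side is always at least \((2\sqrt2-2)k\), because \(2k(k-1)\ge(\sqrt2k-1)^2\) for \(k\ge2\). Hence, uniformly in \(m\) and \(k\),
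\[
\Delta^\star(m,k)=2+(2\sqrt2-2)\min\Bigl\{\frac km,1\Bigr\}
+O\Bigl(\frac{\sqrt{\min\{k,m\}}}{m}\Bigr).
\]
When \(k\) is a large multiple of \(m\), the failure below \(2\sqrt2\) is shared by the \(k\)-means objective, so a tighter relaxation cannot remove it.

\begin{proposition}
\label{prop:kmeans}
For every \(\Delta\in(2,2\sqrt2)\) there is \(\gamma>0\) with the following property. For all large \(m\) and all \(k\ge\gamma m\), there is a model with separation \(\Delta\) and \(\Sigma_a=I/m\) whose planted partition does not minimize the \(k\)-means cost, with probability tending to one.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:kmeans}.
\end{proof}

\paragraph{Higher Moments.}
The obstruction needs substantial mass in caps of the balls. Conversely, small cap masses are enough to remove the dependence on \(k\).

\begin{proposition}
\label{prop:caps}
Consider a \((\Delta,\sigma)\)-clustering with all sizes equal to \(n\). Suppose that, for each unit vector \(u\), each cluster has at most \(\tau n\) points with \(\ip{\xi_i}{u}\ge1/10\). Then the relaxation is exact if
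\begin{equation}
\label{eq:caps}
2\sigma^2+10\sigma\sqrt{k\tau}+1000\,k\tau<\min\{\Delta(\Delta-2),\,1/4\}.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:caps}.
\end{proof}

Fix \(q\ge2\) and \(\Lambda\ge q\). Define \(\Delta_q^\star(m,k)\) like \(\Delta^\star(m,k)\), with the covariance bound replaced by
\begin{equation}
\label{eq:moment}
\E_{\zeta\sim\nu_a}|\ip{\zeta}{u}|^q\le(\Lambda/m)^{q/2}
\qquad\text{for all \(a\) and all unit vectors \(u\).}
\end{equation}

\begin{theorem}
\label{thm:moments}
There are \(c,C,m_0>0\), depending only on \(q\) and \(\Lambda\), such that for all \(m\ge m_0\) and \(k\ge2\),
\[
c\,\omega\le\Delta_q^\star(m,k)-2\le C\omega,
\qquad
\omega=\min\Bigl\{1,\ \frac1m+\frac{k}{m^{q/2}}\Bigr\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:moments}.
\end{proof}

\section{Numerical Examples}
\label{sec:examples}

\paragraph{Two clusters on the line.}
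Let \(m=1\) and \(k=2\), and let both distributions be uniform on \(\{-1,1\}\). \citet[Section~2.3]{iguchi} showed that the \(k\)-means objective recovers this model for \(\Delta>1+\sqrt3\), and suspected from simulations that the SDP has its transition at \(\Delta=4\). This is the simplex model of Theorem~\ref{thm:threshold}. The probability of exactness therefore tends to one for \(\Delta>4\), as also follows from \citet{li}, and to zero for \(2<\Delta<4\).

\paragraph{Dimension 100.}
Table~\ref{tab:values} evaluates the formulas above; no simulation is involved. For all \(m\) and \(k\), our two bounds on \(\Delta^\star-2\) are within a factor \(1/(2\sqrt2-2)<1.21\) of each other.

\begin{table}[!htbp]
\centering
\begin{tabular}{rcccc}
\hline
& \multicolumn{2}{c}{\citet{li}} & \multicolumn{2}{c}{Theorem~\ref{thm:threshold}}\\
\(k\) & Lower & Upper & Lower & Upper\\
\hline
2   & 2.010 & 2.200 & 2.020 & 2.020\\
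10  & 2.010 & 2.447 & 2.088 & 2.100\\
50  & 2.010 & 3.000 & 2.420 & 2.500\\
101 & 2.010 & 3.421 & 2.843 & 2.843\\
\hline
\end{tabular}
\caption{Bounds on \(\Delta^\star(100,k)\), rounded to three decimals.}
\label{tab:values}
\end{table}

\section{Conclusion and discussion}

Under a covariance bound alone, the separation needed by the Peng--Wei relaxation grows linearly with the number of clusters until that number exceeds the dimension, and then stays at \(2\sqrt{2+2/m}\). Higher moments delay this growth by the factor given in Theorem~\ref{thm:moments}.

For \(3\le k\le m\), a lower-order gap of \(O(\sqrt k/m)\) remains. We expect the left side of \eqref{eq:few} to be the exact value, but have not proved this. Our thresholds are worst cases over distributions, and the examples that force a dependence on \(k\) are not rotation-invariant for \(m\ge2\). They do not rule out a \(k\)-independent bound \(2+O(1/m)\) for that narrower class.

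\clearpage
\appendix

\section{Duality}
\label{app:duality}

Let \(P=I-Z^\star\), the orthogonal projection onto the centered vectors. For \(z\in\R\), define
\begin{equation}
\label{eq:M}
y_i=\|\xi_i\|^2+\frac{z}{2n_a}\quad(i\in\Gamma_a),
\qquad
M=D+zI-y\one^\top-\one y^\top.
\end{equation}
Since \(\ip{D}{Z^\star}=2\sum_i\|\xi_i\|^2\), every feasible \(Z\) satisfies
\begin{equation}
\label{eq:gap}
\ip{M}{Z}=\ip{D}{Z}-\ip{D}{Z^\star}.
\end{equation}
For \(i\in\Gamma_a\) and \(j\in\Gamma_b\), we have \(x_j-x_i=(c_b-c_a)+\xi_j-\xi_i\). Expanding the square gives
\begin{equation}
\label{eq:decomposition}
M=zP-2XX^\top+H,
\end{equation}
where \(H\) has zero diagonal blocks and, for \(a\ne b\),
\[
H_{ij}=h_{ab}^2-\frac z2\Bigl(\frac1{n_a}+\frac1{n_b}\Bigr)-2h_{ab}(s_{ib}+s_{ja}).
\]

\begin{proof}[Proof of Lemma~\ref{lem:certificate}]
Take \(z=tn_{\min}\) and write \(M=Q+B\), with \(Q=zP-2XX^\top-K\) and \(B=H+K\). Since \(\frac z2(1/n_a+1/n_b)\le t\), condition \eqref{eq:entrywise} gives \(B\ge0\). The matrix \(Q\) annihilates every \(\one_{\Gamma_a}\), and by \eqref{eq:spectral} it is positive definite on the centered vectors. By \eqref{eq:gap}, \(Z^\star\) is a minimizer.

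Any minimizer \(Z\) has \(\ip{Q}{Z}=0\), so its range lies in the \(k\)-dimensional span of the \(\one_{\Gamma_a}\). Its eigenvalues are at most one because it is stochastic, and they sum to \(k\). Thus \(Z\) is the orthogonal projection onto that span, which is \(Z^\star\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
The matrix \(\frac{k-1}{N-1}I+\frac{N-k}{N(N-1)}\one\one^\top\) is feasible, positive definite and entrywise positive, so Slater's condition holds. Hence there are \(z\in\R\), \(y\in\R^N\), \(Q\succeq0\) and a symmetric \(B\ge0\) with
\[
D+zI-y\one^\top-\one y^\top=Q+B,
\qquad \ip{Q}{Z^\star}=\ip{B}{Z^\star}=0.
\]
It follows that \(B\) has zero diagonal blocks and that \(Q\one_{\Gamma_a}=0\) for all \(a\). Summing row \(i\in\Gamma_a\) over the columns in \(\Gamma_a\) gives
\[
n\bigl(y_i-\|\xi_i\|^2\bigr)+\sum_{j\in\Gamma_a}\bigl(y_j-\|\xi_j\|^2\bigr)=z.
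\]
This forces \(y\) to be as in \eqref{eq:M}, so \(M=Q+B\). We draw three consequences.

First, the diagonal blocks of \(M\) are positive semidefinite. By \eqref{eq:decomposition}, \(z\ge2\|X_a\|^2\ge0\).

Second, for \(i\in\Gamma_a\) and \(b\ne a\), row \(i\) of \(M\) has the same average over \(\Gamma_b\) as row \(i\) of \(B\). This average is
\[
h_{ab}^2-2h_{ab}s_{ib}-z/n=\|x_i-c_b\|^2-\|\xi_i\|^2-z/n,
\]
and it is nonnegative. Thus \(z/n\le\marg\).

Third, let \(c_A\) be the centroid of \(A\). Then \(\one_A^\top D\one_A=2|A|\sum_{i\in A}\|x_i-c_A\|^2\), and so
\[
0\le\one_A^\top M\one_A=|A|\Bigl(\frac zn(n-|A|)-2\gain(A)\Bigr).
\]
Together these give both claims.
\end{proof}

\section{Two geometric inequalities}
\label{app:geometry}

\begin{lemma}[\citealp{blichfeldt}]
\label{lem:blichfeldt}
If finitely many points \(y_b\in\R^m\) have pairwise distances at least \(\delta\), then every \(x\in\R^m\) satisfies
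\(\sum_b(\delta^2/2-\|y_b-x\|^2)_+\le\delta^2/2\).
\end{lemma}
\begin{proof}
Keep only the points whose terms are positive, and suppose there are \(J\ge1\) of them. Then
\[
J(J-1)\delta^2\le\sum_{b,b'}\|y_b-y_{b'}\|^2\le2J\sum_b\|y_b-x\|^2,
\]
which rearranges to the claim.
\end{proof}

\begin{lemma}
\label{lem:reflection}
Let \(v_1,\ldots,v_k\in\R^m\) and \(\pi_{ab}=\ip{v_a}{w_{ab}}\). Then
\[
2\sum_{a\ne b}\pi_{ab}\pi_{ba}\le\Bigl(\sum_a\|v_a\|\Bigr)^2-\Bigl\|\sum_av_a\Bigr\|^2.
\]
\end{lemma}
\begin{proof}
The matrix \(I-2w_{ab}w_{ab}^\top\) is orthogonal and \(w_{ba}=-w_{ab}\). Therefore
\[
\ip{v_a}{v_b}+2\pi_{ab}\pi_{ba}=\ip{v_a}{(I-2w_{ab}w_{ab}^\top)v_b}\le\|v_a\|\,\|v_b\|.
\]
Sum over \(a\ne b\).
\end{proof}

\section{Proofs}
\label{app:proofs}

For a centered unit vector \(f\) with restrictions \(f_a\) to the clusters, we write
\[
v_a=X_a^\top f_a,\qquad
V=\sum_av_a=X^\top f,\qquad
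\pi_{ab}=\ip{v_a}{w_{ab}},\qquad
\beta_a=\sigma\sqrt{n_a}\,\|f_a\|.
\]
In a \((\Delta,\sigma)\)-clustering,
\begin{equation}
\label{eq:beta}
\|v_a\|\le\beta_a,\qquad
\sum_a\beta_a\le\sigma\sqrt N,\qquad
\sum_a\beta_a^2\le\sigma^2n_{\max}.
\end{equation}
Formulas for matrix entries below refer to \(i\in\Gamma_a\) and \(j\in\Gamma_b\) with \(a\ne b\). Diagonal blocks are zero.

\subsection{Proof of Theorem~\ref{thm:sufficient}}
\label{app:sufficient}

In each part we apply Lemma~\ref{lem:certificate}.

\paragraph{Part (a).}
Put \(t=\Delta(\Delta-2)\) and \(\ell_{ab}=h_{ab}/\Delta\ge1\). Since \(h_{ab}\ge\Delta\), we have \(h_{ab}^2-t\ge2h_{ab}^2/\Delta\). Hence
\begin{equation}
\label{eq:product}
h_{ab}^2-t-2h_{ab}(s_{ib}+s_{ja})+2\Delta s_{ib}s_{ja}
\ge2\Delta(\ell_{ab}-s_{ib})(\ell_{ab}-s_{ja})\ge0.
\end{equation}
So \(K_{ij}=2\Delta s_{ib}s_{ja}\) satisfies \eqref{eq:entrywise}. Its blocks have zero row and column sums because \(\sum_{i\in\Gamma_a}\xi_i=0\). By Lemma~\ref{lem:reflection} and \eqref{eq:beta},
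\[
2\|V\|^2+f^\top Kf
=2\|V\|^2+2\Delta\sum_{a\ne b}\pi_{ab}\pi_{ba}
\le(2-\Delta)\|V\|^2+\Delta\sigma^2N
\le\Delta\sigma^2N.
\]
Under (a), this is less than \(tn_{\min}\).

\paragraph{Part (b).}
Put \(t=\Delta^2/2-4>0\) and \(K_{ij}=-4\ip{\xi_i}{\xi_j}\). Let \(s=s_{ib}+s_{ja}=\ip{\xi_i-\xi_j}{w_{ab}}\). Then
\[
K_{ij}=2\|\xi_i-\xi_j\|^2-2\|\xi_i\|^2-2\|\xi_j\|^2\ge2s^2-4.
\]
The left side of \eqref{eq:entrywise} is thus at least \(2(s-h_{ab}/2)^2+h_{ab}^2/2-4-t\ge0\). Moreover,
\[
2\|V\|^2+f^\top Kf=-2\|V\|^2+4\sum_a\|v_a\|^2\le4\sigma^2n_{\max},
\]
which is less than \(tn_{\min}\) under (b).

\paragraph{Part (c): clipping.}
Keep \(t\) and \(\ell_{ab}\) as in part (a). Let \(L=1+\sqrt2\), so that
\[
1+L=\sqrt2L,\qquad 1-L^{-2}=2\sqrt2-2.
\]
For \(i\in\Gamma_a\) and \(b\ne a\), define the orthogonal component and its excess length,
\[
\xi_{ib}^\perp=\xi_i-s_{ib}w_{ab},
\qquad
e_{ib}=\bigl(\|\xi_{ib}^\perp\|-L(\ell_{ab}-s_{ib})\bigr)_+\le\|\xi_{ib}^\perp\|.
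\]
We claim that
\begin{equation}
\label{eq:excess}
e_{ib}\le L\bigl(\sqrt2s_{ib}-\ell_{ab}\bigr)_+.
\end{equation}
If \(s_{ib}\ge\|\xi_{ib}^\perp\|\), this follows from \(1+L=\sqrt2L\). Otherwise, since \(L\ge1\),
\[
\|\xi_{ib}^\perp\|+Ls_{ib}
\le\frac{1+L}{2}\bigl(\|\xi_{ib}^\perp\|+s_{ib}\bigr)
\le L\|\xi_i\|\le L\ell_{ab},
\]
and so \(e_{ib}=0\). This proves \eqref{eq:excess}, from which we deduce
\begin{equation}
\label{eq:sums}
\sum_{i\in\Gamma_a}e_{ib}\le\sigma^2n_a\quad\text{for each \(b\ne a\)},
\qquad
\sum_{b:\,b\ne a}e_{ib}\le\frac L2\quad\text{for each \(i\in\Gamma_a\)}.
\end{equation}
For the first bound, note that \(s^2-L(\sqrt2s-1)=(1-s)(L-s)\ge0\) when \(s\le1\). Thus \(e_{ib}\le s_{ib}^2\), and \(\sum_is_{ib}^2\le\|X_a\|^2\). For the second, apply Lemma~\ref{lem:blichfeldt} with \(\delta=1\), the points \(y_b=(c_b-c_a)/\Delta\) for \(b\ne a\), and \(x=\xi_i/\sqrt2\). Here
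\[
\tfrac12-\|y_b-x\|^2\ge\ell_{ab}\bigl(\sqrt2s_{ib}-\ell_{ab}\bigr).
\]
As \(\ell_{ab}\ge1\), we get \(\sum_b(\sqrt2s_{ib}-\ell_{ab})_+\le1/2\), and \eqref{eq:excess} gives the second bound.

\paragraph{Part (c): the certificate.}
Let \(R_{ib}=e_{ib}\,\xi_{ib}^\perp/\|\xi_{ib}^\perp\|\), with \(R_{ib}=0\) if \(\xi_{ib}^\perp=0\). Let \(\bar R_{ab}\) be its average over \(i\in\Gamma_a\). By \eqref{eq:sums}, \(\|\bar R_{ab}\|\le\sigma^2\). Define
\[
\Psi_{ib}=\xi_{ib}^\perp-R_{ib}+\Bigl(1-\frac{s_{ib}}{\ell_{ab}}\Bigr)\bar R_{ab}.
\]
Then \(\sum_{i\in\Gamma_a}\Psi_{ib}=0\). Since \(\|\xi_{ib}^\perp-R_{ib}\|\le L(\ell_{ab}-s_{ib})\), we also have
\[
\|\Psi_{ib}\|\le(L+\sigma^2)(\ell_{ab}-s_{ib}).
\]
Set
\[
\theta=\frac{2\Delta}{(L+\sigma^2)^2},
\qquad
K_{ij}=2\Delta s_{ib}s_{ja}-\theta\ip{\Psi_{ib}}{\Psi_{ja}}.
\]
This matrix is symmetric, its blocks have zero row and column sums, and \eqref{eq:product} shows that it satisfies \eqref{eq:entrywise}.

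\paragraph{Part (c): the spectral bound.}
Let \(f\) be a centered unit vector, and put \(v_{ab}^\perp=v_a-\pi_{ab}w_{ab}\). Then
\[
\sum_{i\in\Gamma_a}f_i\Psi_{ib}=v_{ab}^\perp-\delta_{ab},
\qquad
\delta_{ab}=\sum_{i\in\Gamma_a}f_iR_{ib}+\frac{\pi_{ab}}{\ell_{ab}}\bar R_{ab}.
\]
Fix \(a\). By Cauchy--Schwarz and both parts of \eqref{eq:sums},
\[
\sum_{b:\,b\ne a}\Bigl\|\sum_{i\in\Gamma_a}f_iR_{ib}\Bigr\|^2
\le\sum_{b:\,b\ne a}\Bigl(\sum_{i\in\Gamma_a}e_{ib}\Bigr)\Bigl(\sum_{i\in\Gamma_a}f_i^2e_{ib}\Bigr)
\le\frac L2\beta_a^2.
\]
The squared norms of the second terms of \(\delta_{ab}\) sum to at most \((k-1)\sigma^4\beta_a^2\le\beta_a^2\). Hence
\[
\Bigl(\sum_{b:\,b\ne a}\|\delta_{ab}\|^2\Bigr)^{1/2}\le\bigl(\sqrt{L/2}+1\bigr)\beta_a\le2.1\,\beta_a.
\]
With Cauchy--Schwarz and \eqref{eq:beta}, this gives
\[
\mathcal E:=\sum_{a\ne b}\bigl(2\|\delta_{ab}\|\,\|v_b\|+\|\delta_{ab}\|\,\|\delta_{ba}\|\bigr)
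\le4.2\,\sigma^2\sqrt{Nn_{\max}}+4.41\,\sigma^2n_{\max}.
\]
We have \(\ip{v_{ab}^\perp}{v_{ba}^\perp}=\ip{v_a}{v_b}+\pi_{ab}\pi_{ba}\). Since \(0<\theta<2\Delta\) and \(\Delta>2\), Lemma~\ref{lem:reflection} and \eqref{eq:beta} yield
\begin{align*}
2\|V\|^2+f^\top Kf
&\le(2-\theta)\|V\|^2+(2\Delta-\theta)\sum_{a\ne b}\pi_{ab}\pi_{ba}
 +\theta\sum_a\|v_a\|^2+\theta\mathcal E\\
&\le\Bigl(2-\Delta-\frac\theta2\Bigr)\|V\|^2
 +\Bigl(\Delta-\frac\theta2\Bigr)\sigma^2N+\theta\sigma^2n_{\max}+\theta\mathcal E\\
&\le\Bigl(\Delta-\frac\theta2\Bigr)\sigma^2N+10\,\theta\sigma^2\sqrt{Nn_{\max}}.
\end{align*}
Now \(10\theta\le20\Delta/L^2<3.5\Delta\). By convexity, \((L+\sigma^2)^{-2}\ge L^{-2}-2\sigma^2L^{-3}\), so
\[
\Delta-\theta/2\le\Delta\bigl(2\sqrt2-2+0.15\,\sigma^2\bigr).
\]
Finally, \(\sigma^2N\le k\sigma^2n_{\max}\le2\sqrt{Nn_{\max}}\). Altogether,
\[
2\|V\|^2+f^\top Kf\le\Delta\sigma^2\bigl[(2\sqrt2-2)N+4\sqrt{Nn_{\max}}\,\bigr].
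\]
Under (c), this is less than \(\Delta(\Delta-2)n_{\min}=tn_{\min}\). \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}
\label{app:threshold}

\paragraph{Upper bounds.}
Fix a model with separation \(\Delta>2\) and \(\Sigma_a\preceq I/m\). Almost surely, \(c_a\to\mu_a\) and \(X_a^\top X_a/n\to\Sigma_a\). Divide the data by \(\max\{1,\max_i\|\xi_i\|\}=1+o(1)\), which does not change the minimizers of \eqref{eq:sdp}. The result is a \((\Delta-o(1),\,m^{-1/2}+o(1))\)-clustering with equal sizes.

Theorem~\ref{thm:sufficient}(b) now gives \(\Delta^\star\le2\sqrt{2+2/m}\) for every \(k\). Parts (a) and (c) give the right side of \eqref{eq:few}. Part (c) applies because \((k-1)/m<1\) when \(k\le m\).

\paragraph{Star models.}
Let \(2\le k'\le k\), and let \(u_1,\ldots,u_{k'}\) be distinct unit vectors. Put \(\mu_a=-ru_a\) for \(a\le k'\), choosing \(r>0\) so that the smallest distance between these centers is \(\Delta>2\). Place the other \(k-k'\) centers far away. We call this a \emph{star model with mass \(p\)} if \(\nu_a(\{u_a\})\ge p>0\) for all \(a\le k'\).

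\begin{lemma}
\label{lem:star}
Consider a star model with \(k'p\le1\) and
\begin{equation}
\label{eq:star}
2k'p\,r(2-r)>\Delta(\Delta-2)(1-k'p).
\end{equation}
Suppose that \(k'p=1\), or that the support of every \(\nu_a\) contains the unit sphere. Then, with probability tending to one, \(Z^\star\) is not a minimizer of \eqref{eq:sdp}.
\end{lemma}
\begin{proof}
Almost surely, we can select \((p+o(1))n\) points located at \(\mu_a+u_a=-(r-1)u_a\) from each cluster \(a\le k'\). Let \(A\) be the set of selected points. They have \(\|\xi_i\|=1+o(1)\), so taking \(y=0\) in the definition of the gain gives
\[
\gain(A)/n\ge k'p\bigl(1-(r-1)^2\bigr)-o(1)=k'p\,r(2-r)-o(1).
\]
Also \((n-|A|)_+/n\to1-k'p\). The quantity \(\marg=\min(h_{ab}^2-2h_{ab}s_{ib})\) stays bounded. So if \(k'p=1\), then \eqref{eq:coalition} eventually fails.

In the other case, take two centers \(a,b\) at distance \(\Delta\). The support assumption gives \(\max_{i\in\Gamma_a}s_{ib}\to1\), so \(\marg\le\Delta(\Delta-2)+o(1)\). Again \eqref{eq:coalition} eventually fails.
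\end{proof}

\paragraph{Lower bounds.}
The uniform distribution on the \(m+1\) vertices of a regular simplex inscribed in the unit sphere has mean zero and covariance \(I/m\). So does the uniform distribution on the sphere.

Let \(k'=\min\{k,m+1\}\), and choose unit vectors \(u_1,\ldots,u_{k'}\in\R^m\) with pairwise inner products \(-1/(k'-1)\). Then
\[
r=\Delta\sqrt{\frac{k'-1}{2k'}},
\qquad
2k'r(2-r)=\Delta\Bigl(2\sqrt{2k'(k'-1)}-(k'-1)\Delta\Bigr).
\]
For \(p=1/(m+1)\), condition \eqref{eq:star} is therefore equivalent to
\begin{equation}
\label{eq:lower}
m(\Delta-2)<2\Bigl(\sqrt{2k'(k'-1)}-k'+1\Bigr).
\end{equation}

If \(k>m\), let every \(\nu_a\) be uniform on \(\{u_1,\ldots,u_{m+1}\}\). Then \(k'p=1\), and \eqref{eq:lower} reads \(\Delta<2\sqrt{2+2/m}\). Lemma~\ref{lem:star} completes the proof of \eqref{eq:many}.

If \(k\le m\), let \(\nu_a\) put weight \(1-\varepsilon\) uniformly on the vertices of an inscribed regular \(m\)-simplex having \(u_a\) as a vertex, and weight \(\varepsilon\) uniformly on the sphere. This is a star model with mass \((1-\varepsilon)/(m+1)\) and \(\Sigma_a=I/m\). If \eqref{eq:lower} holds, then \eqref{eq:star} holds for small \(\varepsilon>0\) by continuity. Lemma~\ref{lem:star} gives the left side of \eqref{eq:few}. \qed

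\subsection{Proof of Proposition~\ref{prop:kmeans}}
\label{app:kmeans}

By Hoeffding's inequality, two independent uniform vectors in \(\{\pm m^{-1/2}\}^m\) have inner product above \(\rho\in(0,1)\) with probability at most \(e^{-m\rho^2/2}\). A union bound shows that
\begin{equation}
\label{eq:code}
\text{if \(k'\le e^{m\rho^2/4}\), there are \(k'\) unit vectors in \(\R^m\) with pairwise inner products at most \(\rho\).}
\end{equation}
A star model on such vectors has \(1<\Delta/2\le r\le\Delta/\sqrt{2-2\rho}\).

Choose \(\rho>0\) with \(r_0:=\Delta/\sqrt{2-2\rho}<2\). Put \(\gamma=1+r_0/(2-r_0)\) and \(k'=\lceil\gamma m\rceil\). For large \(m\), build a star model on vectors given by \eqref{eq:code}. Let each \(\nu_a\) be uniform on the vertices of an inscribed regular \(m\)-simplex, with \(u_a\) as a vertex when \(a\le k'\).

Replace the center \(c_1\) by the origin. Assigning all of \(\Gamma_1\) to the origin raises the cost by \(n\|c_1\|^2=(r^2+o(1))n\). Assigning to it also the points at \(-(r-1)u_a\), for \(2\le a\le k'\), lowers the cost by
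\[
\Bigl(\frac{k'-1}{m+1}\,r(2-r)+o(1)\Bigr)n.
\]
For large \(m\), we have \((k'-1)/(m+1)>r_0/(2-r_0)\ge r/(2-r)\). The new assignment then uses \(k\) centers and eventually has smaller cost than the planted partition. \qed

\subsection{Proof of Proposition~\ref{prop:caps}}
\label{app:caps}

Let \(t=\min\{\Delta(\Delta-2),1/4\}\), and define
\[
G_{ij}=\|x_i-x_j\|^2-\|\xi_i\|^2-\|\xi_j\|^2-t
=h_{ab}^2-t-2h_{ab}(s_{ib}+s_{ja})-2\ip{\xi_i}{\xi_j}.
\]
We construct a symmetric \(B\ge0\) whose blocks have the same row and column sums as those of \(G\). With \(E=B-G\), the matrix \(K_{ij}=E_{ij}-2\ip{\xi_i}{\xi_j}\) then has zero block row and column sums and satisfies \eqref{eq:entrywise}. Moreover,
\[
2\|V\|^2+f^\top Kf=2\sum_a\|v_a\|^2+f^\top Ef\le2\sigma^2n+f^\top Ef.
\]
By Lemma~\ref{lem:certificate}, it suffices to show that every centered unit vector \(f\) satisfies
\begin{equation}
\label{eq:goal}
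f^\top Ef\le n\bigl(10\sigma\sqrt{k\tau}+1000\,k\tau\bigr).
\end{equation}
If \(h_{ab}\ge4\), the block of \(G\) is nonnegative and we set \(B=G\) on it. The rest of the proof concerns blocks with \(h_{ab}<4\), and all auxiliary matrices vanish elsewhere. On these blocks, \(-9/4\le G_{ij}\le36\).

\paragraph{Negative entries.}
The average of row \(i\) over \(\Gamma_b\) is
\[
g_{ib}=\|c_b-x_i\|^2-\|\xi_i\|^2-t=h_{ab}^2-2h_{ab}s_{ib}-t\ge0,
\]
and
\begin{equation}
\label{eq:linear}
G_{ij}-g_{ib}=2\ip{c_b-x_i}{\xi_j},\qquad|G_{ij}-g_{ib}|\le10.
\end{equation}
Say that \(i\) is \emph{near} \(b\) if \(\|c_b-x_i\|^2<3/2\), and let \(\chi_{ib}\) be the indicator of this relation. We use three facts.
\begin{enumerate}
\item[(i)] A point is near at most one other cluster. Indeed, apply Lemma~\ref{lem:blichfeldt} to the centroids with \(\delta=2\) and \(x=x_i\). The point's own centroid contributes at least \(1\), each near centroid contributes more than \(1/2\), and the total is at most \(2\).
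\item[(ii)] At most \(\tau n\) points of \(\Gamma_a\) are near a given \(b\), since such points have \(s_{ib}\ge h_{ab}-\|c_b-x_i\|>1/10\).
\item[(iii)] If \(i\) is not near \(b\), then \(g_{ib}\ge1/4\), and \(G_{ij}<0\) for at most \(\tau n\) points \(j\in\Gamma_b\). Indeed, with \(d=\|c_b-x_i\|\ge\sqrt{3/2}\), we have \(g_{ib}\ge d^2-5/4\). By \eqref{eq:linear}, a negative entry requires \(\ip{(x_i-c_b)/d}{\xi_j}>(d^2-5/4)/(2d)>1/10\).
\end{enumerate}

\paragraph{Rounding.}
We delete the negative entries and restore the marginals in the manner of \citet{altschuler}. Let \(G^+\) and \(G^-\) be the entrywise positive and negative parts of \(G\). With the convention \(0/0=0\), define
\[
\alpha_{ib}=\frac{\avg_{j\in\Gamma_b}G^-_{ij}}{\avg_{j\in\Gamma_b}G^+_{ij}}\in[0,1],
\qquad\text{so that}\qquad
(1-\alpha_{ib})\avg_{j\in\Gamma_b}G^+_{ij}=g_{ib}.
\]
By (iii), \(\alpha_{ib}\le\chi_{ib}+9\tau\). By (ii), its average over \(i\in\Gamma_a\) is at most \(10\tau\). The row averages of the matrix \((1-\alpha_{ib})(1-\alpha_{ja})G^+_{ij}\) fall short of \(g_{ib}\) by
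\[
d_{ib}=(1-\alpha_{ib})\avg_{j\in\Gamma_b}\bigl(\alpha_{ja}G^+_{ij}\bigr)\in[0,360\tau].
\]
Its column averages fall short of \(g_{ja}\) by \(d_{ja}\). The two deficits have the same average \(\bar d_{ab}\), because \(g_{ib}\) and \(g_{ja}\) both average to the mean of the block of \(G\). Hence
\[
B_{ij}=(1-\alpha_{ib})(1-\alpha_{ja})G^+_{ij}+d_{ib}d_{ja}/\bar d_{ab}
\]
is symmetric and nonnegative, and it has the required marginals.

\paragraph{The spectral bound.}
Substituting \(G^+=G+G^-\) gives
\[
E_{ij}=(1-\alpha_{ib})(1-\alpha_{ja})G^-_{ij}
-\alpha_{ib}G_{ij}-\alpha_{ja}G_{ij}+\alpha_{ib}\alpha_{ja}G_{ij}
+d_{ib}d_{ja}/\bar d_{ab}.
\]
Let \(\widetilde E_{ij}=E_{ij}+\alpha_{ib}g_{ib}+\alpha_{ja}g_{ja}\). For centered \(f\), we have \(f^\top Ef=f^\top\widetilde Ef\). Since \(g_{ib}\ge0\), we have \(G^-_{ij}\le|G_{ij}-g_{ib}|\). Together with \eqref{eq:linear}, this yields the entrywise bound \(|\widetilde E|\le2U+2U^\top+W\), where
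\begin{align*}
U_{ij}&=\chi_{ib}\,|G_{ij}-g_{ib}|,\\
W_{ij}&=(1-\chi_{ib})(1-\chi_{ja})G^-_{ij}+180\tau+36\,\alpha_{ib}\alpha_{ja}+d_{ib}d_{ja}/\bar d_{ab}.
\end{align*}
The matrix \(W\) is symmetric and nonnegative. Its row averages in each block are at most \((9/4+180+360+360)\tau\le1000\tau\), so \(\|W\|\le1000\,k\tau n\).

By (i), each row of \(U\) is supported on a single cluster. By \eqref{eq:linear}, its squared norm is at most \(6\sigma^2n\). By (ii), at most \(k\tau n\) nonzero rows are supported on any one cluster. Cauchy--Schwarz therefore gives \(\|U\|^2\le6\sigma^2k\tau n^2\). Thus \(f^\top Ef\le4\|U\|+\|W\|\), and \eqref{eq:goal} follows because \(4\sqrt6<10\). \qed

\subsection{Proof of Theorem~\ref{thm:moments}}
\label{app:moments}

\paragraph{Upper bound.}
Fix a model satisfying \eqref{eq:moment}, and rescale the data as in Appendix~\ref{app:threshold}. Jensen's inequality gives \(\Sigma_a\preceq(\Lambda/m)I\). The functions \(u\mapsto n^{-1}\sum_{i\in\Gamma_a}|\ip{\xi_i}{u}|^q\) are uniformly Lipschitz on the unit sphere, so the law of large numbers holds for them uniformly in \(u\). By Markov's inequality, the assumptions of Proposition~\ref{prop:caps} on the clusters eventually hold with
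\[
\sigma^2=2\Lambda/m,\qquad\tau=2\cdot10^q(\Lambda/m)^{q/2}.
\]
The left side of \eqref{eq:caps} is at most
\[
7\sigma^2+1005\,k\tau\le\varepsilon:=C_1\bigl(1/m+k/m^{q/2}\bigr),
\]
where \(C_1\ge1\) depends only on \(q\) and \(\Lambda\).

If \(\varepsilon<1/4\), then \(\varepsilon=C_1\omega\), and every separation above \(2+\varepsilon/2\) satisfies \eqref{eq:caps}. Otherwise \(\omega\ge1/(4C_1)\), and Theorem~\ref{thm:sufficient}(b) with \(\sigma=1\) gives \(\Delta_q^\star\le4\). In both cases, \(\Delta_q^\star-2\le8C_1\omega\).

\paragraph{Lower bound.}
Let \(g\) be a standard Gaussian vector in \(\R^m\). Its direction \(\zeta\) is uniform on the sphere and independent of \(\|g\|\), so
\[
\E|\zeta_1|^q=\frac{\E|g_1|^q}{\E\|g\|^q}\le\Bigl(\frac{q-1}{m}\Bigr)^{q/2}.
\]
Here we used Jensen's inequality and the standard bound \(\E|g_1|^q\le(q-1)^{q/2}\).

First let every \(\nu_a\) be uniform on the sphere. Then \(\|X_a\|^2/n\to1/m\) and \(\marg\le\Delta(\Delta-2)+o(1)\). The first inequality of Proposition~\ref{prop:necessary} gives
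\[
\Delta_q^\star\ge1+\sqrt{1+2/m}\ge2+\frac1{2m}.
\]

Next let \(k'=\min\{k,\lceil m^{q/2}\rceil\}\) and \(p=m^{-q/2}/4\), so that \(k'p\le1/2\). For large \(m\), choose \(u_1,\ldots,u_{k'}\) by \eqref{eq:code} with \(\rho=1/9\). For \(a\le k'\), let \(\nu_a\) put mass \(p\) at each of \(\pm u_a\) and spread the rest uniformly on the sphere. Let the other distributions be uniform on the sphere. Condition \eqref{eq:moment} holds because \((q-1)^{q/2}+1\le q^{q/2}\le\Lambda^{q/2}\).

For \(2<\Delta\le2.4\), the resulting star model has \(1<r\le3\Delta/4\le1.8\), and hence \(r(2-r)\ge0.36\). The left side of \eqref{eq:star} is then at least \(0.18\,k'm^{-q/2}\), and the right side is at most \(2.4(\Delta-2)\). Lemma~\ref{lem:star} gives
\[
\Delta_q^\star-2\ge0.075\,\min\{1,\,k/m^{q/2}\}.
\]
The larger of the two lower bounds on \(\Delta_q^\star-2\) is at least a constant multiple of \(\omega\). \qed

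\end{document}
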